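# On linear relaxations of the minimum $K$-cut problem with hashed representative variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum $K$-cut problem asks for a partition of an $n$-vertex graph with nonnegative weights into exactly $K$ clusters, with the least weight between clusters. For every $\varepsilon>0$ we give a linear relaxation, independent of the weights, of integrality gap at most $1+\varepsilon$ and size $f(K,\varepsilon)\,n^{c(\varepsilon)}$. The exponent does not depend on $K$. The variables describe the representatives of the clusters and their hash values. We also deduce from a theorem of Sinha that any such exponent must grow at least like $1/\varepsilon$. Our functions $f$ and $c$ are very large.

## 1. Introduction

A $K$-partition divides the $n$ vertices of a graph into exactly $K$ non-empty clusters. When the edge weights are nonnegative and the weight between clusters is minimized, one obtains the minimum $K$-cut problem. It is NP-hard in general and polynomial for fixed $K$ [3].

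Ales, Knippel and Pauchet [1] fix the number of clusters with *representative variables*, which mark the first vertex of each cluster. An extension [2] also records the representative of each vertex. The minimum $K$-cut problem is their third data set. On that set their relaxation never gave an integer optimum, and among the inequalities they separated only the paw inequalities were violated. We ask how large a linear formulation must be to give a nearly exact bound.

A *relaxation* is a polyhedron together with a linear map to the edge space of the complete graph, such that the image contains the cut vector of every $K$-partition. It may depend on $n$ and $K$, but not on the weights. Its *size* is its number of inequalities. Its *gap* is the largest ratio between the optimum OPT and its value LP, over all nonnegative weights.

The relaxation of Naor and Rabani [4] has gap $2(1-1/n)$ [5]. Combining the multiway cut relaxations of [6] over all choices of terminals gives a gap below $1.3$ [7], but the size is $n^{K+O(1)}$. Algorithms do better. Gupta, Lee and Li [8] beat the factor 2 in time $f(K)n^{O(1)}$, and Lokshtanov, Saurabh and Surianarayanan [9] reach $1+\varepsilon$ in time $(K/\varepsilon)^{O(K)}n^{O(1)}$. These algorithms decompose the given weighted graph, so they do not provide a relaxation. We know of no earlier relaxation of size $f(K)n^{O(1)}$ whose gap stays bounded away from 2.

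**Theorem 1.1.** *For every $\varepsilon>0$ there is a constant $c(\varepsilon)$ such that, for all $2\le K\le n$, minimum $K$-cut has a relaxation of gap at most $1+\varepsilon$ and size at most $f(K,\varepsilon)\,n^{c(\varepsilon)}$. One can take $f(K,\varepsilon)=2^{2^{O_\varepsilon(K)}}$.*

Unlike the exponent in the running time of [9], this exponent has to depend on $\varepsilon$.

**Theorem 1.2.** *There are constants $c_0,\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and $n$ is large in terms of $\varepsilon$, then for some $K\le 2+1/\varepsilon$ every relaxation of gap at most $1+\varepsilon$ has size at least $n^{c_0/\varepsilon}$.*

Our formulation is a Sherali–Adams relaxation [11] of constant level, in which the hash values of all $K$ representatives count as a single variable. Hashing in extended formulations appears in [12], following color-coding [13]. We also use the conditioning of local distributions [14], weak reachability [15], Cohen's analysis of random orders [16], and isolating cuts [17]. Lemma 2.1 is a weighted relative of the anti-isolation lemma in [18], and inequality (3) is a form of the uncrossing argument of [19]. The main new steps are Lemmas 6.2 and 7.1. Theorem 1.2 is a short reduction to Sinha's bound for the matching polytope [10].

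Section 2 defines the formulation, and Section 3 reduces its analysis to a rooted graph. Section 4 settles the case where few clusters remain. For the other case, Section 5 divides the graph into atoms, Section 6 bounds the cost inside the atoms, and Section 7 rounds the solution between them. Section 8 proves the lower bound.

## 2. A linear formulation

### 2.1. Notation

For weights $w\ge0$, let $d(Y)$ be the weight of the edges leaving $Y$, and $w(X,Y)$ the weight between disjoint sets $X$ and $Y$. For a partition $Q$, let $|Q|$ be its number of blocks and $w(Q)$ the weight between blocks. The common refinement of $Q$ and $Q'$ is $Q\wedge Q'$. We write $a_+=\max(a,0)$.

A set is *$\gamma$-connected* if every cut of the subgraph it induces has weight at least $\gamma$. If two such sets meet, or are joined by weight at least $\gamma$, their union is $\gamma$-connected. To *split a set at level $\gamma$* is to divide it repeatedly along cuts of weight less than $\gamma$. This produces its maximal $\gamma$-connected subsets.

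Fix $\varepsilon\le1/4$. It suffices to prove a gap of $1+O(\varepsilon)$. Let $\Lambda=1/\varepsilon$, and let $\eta$ be a sufficiently small absolute multiple of $\varepsilon^3$. Put
$$\alpha=\frac\Lambda\eta,\qquad b=\frac\alpha\eta,\qquad \zeta=\frac{\eta^2}{b},\qquad \delta_1=\frac\eta\alpha,\qquad \delta_0=\delta_1e^{-\Lambda/\eta^2}.$$
Two further constants depend on $K$:
$$\gamma=\eta/K,\qquad \beta=2^K\alpha .$$
The symbol $O(\cdot)$ hides absolute constants, and $O_\varepsilon(\cdot)$ hides functions of $\varepsilon$.

### 2.2. Vertex orders

A set $Y$ is *compact* if it is $\gamma$-connected and $d(Y)\le\beta$. Given a vertex order, let $W(v)$ be the set of first vertices of the compact sets that contain $v$.

**Lemma 2.1.** *Let $Y_1,\dots,Y_t$ be compact sets containing $v$, each with a vertex that lies in none of the others. Then $t\le e^{\beta/\gamma}$.*

*Proof.* Let $P_a=\{i:a\in Y_i\}$. Select each index independently with probability $q$. Suppose that $i$ and some other index are selected. The part of $Y_i$ outside the other selected sets is non-empty and misses $v$. It is therefore joined to the rest of $Y_i$ by weight at least $\gamma$.

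For such an edge $(a,a')$, exactly one index of $P_a$ and at least one index of $P_{a'}\setminus P_a$ are selected. Taking expectations and summing over ordered pairs gives
$$\gamma tq\bigl(1-(1-q)^{t-1}\bigr)\le q^2\sum_{(a,a')}w_{aa'}\,|P_{a'}\setminus P_a|\,|P_a|(1-q)^{|P_a|-1}.$$
Divide by $q^2$ and integrate over $(0,1)$. We obtain $\gamma t\sum_{j<t}1/j\le\sum_i d(Y_i)\le t\beta$, so $\ln t\le\beta/\gamma$. ∎

**Lemma 2.2.** *There is a family $\mathcal O$ of $O(n^3)$ orders such that, for every $w\ge0$, some order of $\mathcal O$ satisfies $|W(v)|\le\omega:=5e^{\beta/\gamma}\log_2n$ for all $v$.*

*Proof.* Fix $w$, put $t=e^{\beta/\gamma}$, and take a random order $v_1,\dots,v_n$. We have $v_j\in W(v)$ exactly when some compact set containing $v$ meets $\{v_1,\dots,v_j\}$ only in $v_j$. By Lemma 2.1, this has probability at most $t/j$ given $v_{j+1},\dots,v_n$. Hence
$$\mathbb E\,2^{|W(v)|}\le\prod_j(1+t/j)\le(en)^t.$$
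By Markov's inequality and a union bound, the order is suitable with probability at least $1/2$.

The compact sets are determined by the position of $w$ relative to at most $4^n$ hyperplanes, in dimension less than $n^2$. This leaves $2^{O(n^3)}$ cases, and $O(n^3)$ independent orders cover all of them with high probability. ∎

### 2.3. The relaxation

Let $B=\lceil C_\varepsilon K^2\omega\rceil$, where $C_\varepsilon$ is large and depends only on $\varepsilon$. Take a prime $P\in(n,2n]$, and let $\mathcal H$ consist of the functions $v\mapsto(av\bmod P)\bmod B$ for $1\le a<P$. Two distinct vertices collide under a random $h\in\mathcal H$ with probability at most $2/B$ [20].

Number the clusters of each $K$-partition from $1$ to $K$ by any fixed rule. A *test* is one of the following functions of the partition:

- the number $\ell(v)$ of the cluster containing a vertex $v$;
- the representative $t_i^\pi$, that is, the first vertex of cluster $i$ in an order $\pi\in\mathcal O$;
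- the vector $(h(t_1^\pi),\dots,h(t_K^\pi))$, for $\pi\in\mathcal O$ and $h\in\mathcal H$.

Let $\sigma$ range over the assignments of outcomes to at most $R$ tests. There is a variable $X_\sigma$ if some $K$-partition realizes $\sigma$, and $X_\sigma=0$ otherwise. The formulation is
$$(P_R)\quad\begin{cases}
\min\ \sum_{ab}w_{ab}z_{ab}\\
z_{ab}=\sum_{i\ne j}X_{\{\ell(a)=i,\ \ell(b)=j\}}\\
X_\sigma=\sum_oX_{\sigma\cup\{\psi=o\}}&\text{for }|\sigma|<R\text{ and each test }\psi\text{ not in }\sigma\\
X_\emptyset=1,\quad X\ge0 .
\end{cases}$$
Every $K$-partition gives a feasible point. The level $R$ will depend only on $\varepsilon$. There are $O(n^4)$ tests, each with at most $\max(n,B^K)$ outcomes. Since $(\ln n)^j\le j!\,n$, the size is as stated in Theorem 1.1.

A feasible point gives a probability distribution on the results of any procedure that performs at most $R$ tests, possibly adaptively. These distributions are mutually consistent, and each result of positive probability is realized by a $K$-partition. Conditioning on the outcomes of $j$ tests leaves a feasible point of level $R-j$. Below, only $O_\varepsilon(1)$ tests are ever considered jointly, and this determines $R$.

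We need one more tool. Suppose that each vertex $v$ carries a probability vector $(x^u_v)_u$. The *distance* between $a$ and $b$ is $\sum_u(x_a^u-x_b^u)_+$. The *$\theta$-blocks* of a set $A$ are the components obtained by joining its pairs at distance less than $\theta$.

**Lemma 2.3.** *If $A$ has $M_\theta$ $\theta$-blocks, then $\int_0^1M_\theta\,d\theta\ge\sum_u\max_{v\in A}x^u_v$.*

*Proof.* The integral is one plus the length of a minimum spanning tree of $A$. Grow this tree one leaf at a time. The right-hand side starts at one, and each step increases it by at most the length of the new edge. ∎

## 3. Reduction to a rooted graph

Fix the weights and an optimal solution of $(P_R)$. Consider the largest $\lambda$ such that the vertices can be partitioned into at most $K-1$ sets that are $\lambda$-connected. If $\lambda=0$, then $\mathrm{OPT}=0$. Otherwise scale the weights so that $\lambda=\Lambda$. Dividing a $\Lambda$-connected set into $j\ge2$ pieces costs at least $\Lambda j/2$, so every partition $Q$ satisfies
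$$w(Q)\ge\tfrac\Lambda2(|Q|-K).\tag{1}$$

Let $\Pi$ be obtained by splitting the vertex set at level 1. Then $k:=K-|\Pi|\ge1$. Let $G'$ be the graph without the edges cut by $\Pi$. Choose $\pi\in\mathcal O$ by Lemma 2.2 for $G'$. From now on, $W$ and $t_i=t_i^\pi$ refer to $G'$ and $\pi$. Put $L_0=\sum_{e\in G'}w_ez_e$.

**Lemma 3.1.** $w(\Pi)+L_0\le\mathrm{LP}/(1-2\varepsilon)$.

*Proof.* Give each vertex the distribution of its representative. Let $Q$ consist of the $\theta$-blocks of the whole vertex set, with $\theta$ uniform in $(0,1)$. An edge $e$ is cut with probability at most $z_e$, and $\mathbb E|Q|\ge K$ by Lemma 2.3.

Let $\Delta=\mathbb E[w(Q\wedge\Pi)-w(Q)]$. Apply to $Q$ the successive cuts that produced $\Pi$. Each adds weight less than 1, and it adds a block whenever it adds weight. With (1), this gives
$$\Delta\le\mathbb E|Q\wedge\Pi|-K\le2\varepsilon(\mathrm{LP}+\Delta).$$
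Finally, $w(\Pi)+L_0=\mathrm{LP}+\sum_{e\notin G'}w_e(1-z_e)\le\mathrm{LP}+\Delta$. ∎

Form $H$ from $G'$ by identifying the first vertices of the blocks of $\Pi$ into a single root $0$. Every cut of $H$ has weight at least 1. Let $\mathrm{OPT}_H$ be the minimum weight of a $(k+1)$-partition of $H$. Undoing the identification shows that $\mathrm{OPT}\le w(\Pi)+\mathrm{OPT}_H$.

Every partition of $H$ with at most $k$ blocks has a block that can be divided at cost at most $\Lambda$. Otherwise, undoing the identification would give at most $K-1$ sets whose connectivity exceeds $\Lambda$. Consequently,
$$k/2\le\mathrm{OPT}_H\le\Lambda k.\tag{2}$$

Perform the hash test for a random $h$. Two of the $K$ values coincide with probability at most $K^2/B\le\varepsilon$. We can thus condition on an outcome with distinct values for which the cost on $G'$ is at most $L_0/(1-\varepsilon)$. At least $k$ of these values differ from the hash values of the vertices identified into the root. Rename $k$ corresponding clusters $1,\dots,k$.

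The *owner* of a vertex $v$ is $t_i$ if $\ell(v)=i\le k$ and $v,t_i$ lie in the same block of $\Pi$. Otherwise its owner is $0$. Two tests determine the owner. Each vertex identified into the root has owner $0$, so owners are well defined on $H$. Each $t_i$ with $i\le k$ owns itself, and a nonzero owner of $v$ never comes after $v$.

We now redefine $z_e$ as the probability that the ends of $e$ have different owners. On the edges of $H$, this can only decrease it. We also set
$$x_v^u=\Pr[u\text{ owns }v],\qquad y_u=x_u^u\quad(u\ne0),\qquad L=\sum_{e\in H}w_ez_e.$$
Then $x_v^u\le y_u$ for $u\neq 0$, and $\sum_uy_u=k$. Moreover, $\sum_u|x_a^u-x_b^u|\le2z_{ab}$.

**Proposition 3.2.** $\mathrm{OPT}_H\le L+\varepsilon k$.

With (2) and Lemma 3.1, this proposition bounds the gap by $(1-2\varepsilon)^{-2}(1-\varepsilon)^{-1}$ and proves Theorem 1.1. We distinguish the cases $k\le k_0$ and $k>k_0$, where $k_0$ is large in terms of $\varepsilon$.

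## 4. The case of few clusters

Assume $k\le k_0$. In this section, "bounded" means bounded in terms of $\varepsilon$. Condition on $t_1,\dots,t_k$. We shall query the owners of a bounded number of further vertices, regarding $0,t_1,\dots,t_k$ as already queried.

A set *isolates* an owner $i$ if it contains the queried vertices owned by $i$ and no other queried vertex. Let $\lambda_i$ be the minimum of $d$ over such sets, and let $\Phi=\frac12\sum_i\lambda_i$. Given the answers, the level sets of $x^i$ isolate $i$. The conditional cost is therefore at least $\Phi$. Repeating the next lemma a bounded number of times proves Proposition 3.2 for $k\le k_0$.

**Lemma 4.1.** *Let $q=\lceil8\Lambda k_0\rceil$. If $\Phi<\mathrm{OPT}_H$, a bounded number of queries either raises $\Phi$ by at least $1/(8q)$ or gives $\Phi\ge\mathrm{OPT}_H-\varepsilon$.*

*Proof.* The *excess* of a set $Y$ isolating $i$ is $d(Y)-\lambda_i$. By submodularity, excess is subadditive under unions and intersections. Let $\mathcal N_i$ be the family of these sets with excess less than $1/(4q)$. Write $u\preceq_iv$ if every member of $\mathcal N_i$ containing $v$ also contains $u$.

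We first show that this preorder has no antichain $v_1,\dots,v_q$. Otherwise, intersections of members give isolating sets $Y_1,\dots,Y_q$ of excess at most $1/4$, with $v_a$ in $Y_a$ only. Let $A_a$ be the set of vertices lying in $Y_a$ only, and $B_j$ the set of those lying in at least $j$ of the sets. Checking each edge gives
$$\sum_ad(A_a)+\sum_{j=3}^qd(B_j)\le\sum_ad(Y_a).\tag{3}$$
Thus $q+(q-2)\lambda_i\le q(\lambda_i+1/4)$, which contradicts $\lambda_i<2\Lambda k_0$.

By Dilworth's theorem, the vertices can be partitioned into fewer than $q$ chains. Every member of $\mathcal N_i$ meets each chain in an initial segment. Hence $Z_i=\bigcup\mathcal N_i$ is a union of fewer than $q$ members, and its excess is at most $1/4$.

For three distinct owners, numbered $1,2,3$ here, another check on each edge gives
$$d(Z_1\cap Z_2\cap Z_3)+\sum_{i=1}^3d\Bigl(Z_i\setminus\bigcup_{j\le3,\,j\ne i}Z_j\Bigr)\le\sum_{i=1}^3d(Z_i).$$
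The three differences are isolating. The triple intersection therefore has boundary at most $3/4$, so it is empty.

Let $F$ be the set of edges that leave some $Z_i$. Its weight is bounded. Let $c(v)$ be the weight of the edges of $F$ at $v$. On each chain of each owner, query a bounded number of vertices so that every gap left by the queries has $c$-weight at most $\varepsilon/((k+1)q)$.

Say that a member of $\mathcal N_i$ *survives* if it still isolates $i$. If some family has no survivor, then $\Phi$ has risen by at least $1/(8q)$. If some vertex lies in no survivor of any family, one more query leads to that situation.

Otherwise, choose minimum isolating sets $Y_i$. They survive, and we may take them disjoint because $d(Y\setminus Y')+d(Y'\setminus Y)\le d(Y)+d(Y')$. Let $U$ be the set of uncovered vertices. A vertex of $U$ lies in a survivor of some $\mathcal N_i$ but not in $Y_i$. It is therefore in the unique gap of its chain where the survivors can end. It follows that $c(U)\le\varepsilon$.

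Group the vertices into classes according to the set $\{i:v\in Z_i\}$, which has one or two elements. In each class, add the vertices of $U$ to the corresponding $Y_i$ to which they send the most weight inside the class. Among the edges outside $F$ that join $U$ to $\bigcup_iY_i$, at most half the weight is cut. The resulting $(k+1)$-partition has weight at most $\Phi+c(U)$. ∎

## 5. Conditioning and trimming

From now on $k>k_0$. By (2), we may assume that $L\le\Lambda k$. Put $W(0)=\emptyset$. For an edge set $D$, let $\nu(u)$ be the sum of the weighted $D$-degrees of the vertices $v$ with $u\in W(v)$.

**Lemma 5.1.** *After conditioning on $O_\varepsilon(1)$ tests, the cost becomes $L'\le L+10\Lambda\eta k$, and there exist a number $\delta\in[\delta_0,\delta_1]$, an edge set $D$, a vertex set $I$, and a set of* active *vertices containing every $u$ with $y_u>0$, such that:*

*(i) the components of $H-D$, called* atoms*, are $\frac14$-connected in $H-D$, and $\delta w(D)\le2\eta k$;*

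*(ii) $\sum_{e\notin D}w_e(z_e-2\delta)_+\le\eta k$;*

*(iii) $\nu(u)<\eta$ for every $u\notin I$;*

*(iv) the set $T$ of active vertices of $I$ has at most $k$ elements;*

*(v) calling $u$* deep *if $W(u)\setminus I$ has more than $\zeta k$ active vertices, we have $\sum_{u\text{ deep}}y_u\le\eta k$.*

*Proof.* Choose $r=\lceil1/(\zeta\eta^2)\rceil$ independent uniform indices in $\{1,\dots,k\}$ and test their representatives. Let $I_0$ be the union of the sets $W(t_i)$ over these indices. Then perform $r'=\lceil\Lambda/(\delta_0\eta^2)\rceil$ hash tests with independent random functions.

Let $z^{(j)}_e$ be the conditional value of $z_e$ after $j$ hash tests. It is a martingale with values in $[0,1]$, and $\mathbb E(z^{(j)}_e)^2\le z_e$. So for some $j<r'$,
$$\mathbb E\sum_ew_e\bigl(z_e^{(j+1)}-z_e^{(j)}\bigr)^2\le L/r'\le\delta_0\eta^2k.\tag{4}$$
We stop after hash test $j+1$ and call its function $h$. A vertex is active if its hash value is one of $h(t_1),\dots,h(t_k)$.

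Let $D_\delta=\{e:z_e^{(j)}\ge\delta\}$. Since $\int_0^1\mathbb E\,w(D_\delta)\,d\delta=L$, some $\delta\in[\delta_0,\delta_1]$ satisfies
$$\delta\,\mathbb E\,w(D_\delta)\le L/\ln(\delta_1/\delta_0)\le\eta^2k.$$
Split $H-D_\delta$ at level $1/4$, and add the cut edges to $D_\delta$ to form $D$. If there are $m$ atoms, then $m-1\le2w(D)$ and $w(D)\le w(D_\delta)+(m-1)/4$. Hence $w(D)\le2w(D_\delta)$, and (i) fails with probability at most $\eta$.

For $e\notin D$ we have $(z_e^{(j+1)}-2\delta)_+\le(z_e^{(j+1)}-z_e^{(j)})^2/\delta$. By (4), property (ii) fails with probability at most $\eta$.

Put $I=I_0\cup\{u:\nu(u)\ge\eta\}$, so that (iii) holds. This set is determined before $h$ is drawn. Also $|I|\le r\omega+2\omega w(D)/\eta$, so $\mathbb E|I|=O_\varepsilon(K\omega)$. Counting the pairs $(u,i)$ with $u\in I$, $u\ne t_i$ and $h(u)=h(t_i)$ gives
$$\mathbb E(|T|-k)_+\le2k\,\mathbb E|I|/B\le\eta.$$
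Thus (iv) fails with probability at most $\eta$.

Finally, draw one more uniform index $i$, and fix $i'\le k$. By symmetry among the $r+1$ random indices, $\Pr[t_{i'}\in W(t_i)\setminus I_0]\le1/(r+1)$. The expected number of active vertices in $W(t_i)\setminus I$ is therefore at most
$$\frac k{r+1}+\frac{2k\omega}B\le2\zeta\eta^2k.$$
The expected mass of the deep vertices is then at most $2\eta^2k$, and (v) fails with probability at most $2\eta$.

All the properties hold together with probability at least $1-5\eta$. Some such outcome has cost at most $L/(1-5\eta)$. ∎

We keep this conditioning and trim the solution. For $u\ne0$ and $0<\tau\le y_u$, let $C_u(\tau)=\{v:x_v^u\ge\tau\}$. This set avoids the root, and its first vertex is $u$. We discard the pair $(u,\tau)$ in three cases:

- $u$ is deep;
- $d(C_u(\tau))>\alpha$;
- $u\in T$ and $\tau<\eta$.

For each remaining pair, the *core* is the maximal $\gamma$-connected subset of $C_u(\tau)$ that contains $u$. The cores of $u$ are nested. Let $\tilde x_v^u$ be the measure of the set of values $\tau$ whose core contains $v$. We ignore cores that occur only for a null set of values, so that the cores of $u$ are exactly the non-empty positive level sets of $\tilde x^u$.

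Splitting a remaining set $C_u(\tau)$ at level $\gamma$ gives $t$ pieces and cuts weight at most $\gamma t$. Each piece has boundary at least 1, so $t\le\alpha+2\gamma t$ and $t\le2\alpha$. A core is therefore joined to the rest of $C_u(\tau)$ by weight at most $2\alpha\gamma\le\eta$. Every other piece has boundary at least 1 and sends at most $\eta$ of it to the rest of $C_u(\tau)$. Removing these pieces thus does not increase the boundary, and every core has boundary at most $\alpha$.

Put $\tilde x_v^0=1-\sum_{u\ne0}\tilde x_v^u$ and $\tilde y_u=\tilde x_u^u$. Let $Z_u$ be the support of $\tilde x^u$ for $u\neq 0$. Note that $v\in Z_u$ implies $u\in W(v)$.

Call $u$ and $u'$ *related* if $Z_u$ and $Z_{u'}$ meet or are joined by weight at least $\gamma$. Call $u\ne0$ *free* if $u\notin T$ and $Z_u\ne\emptyset$. Free vertices are active, are not deep, and lie outside $I$. Let $\rho_v=\sum_{u\text{ free}}\tilde x_v^u$.

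For an edge $e=ab$, define
$$U_a=\{u\ne0:\tilde x_a^u>\tilde x_b^u\},\qquad \xi_a=\sum_{u\in U_a}(\tilde x_a^u-\tilde x_b^u),$$
and define $U_b,\xi_b$ symmetrically. The distance between the ends is $\tilde z_e=\max(\xi_a,\xi_b)$. The edge is *foreign* if no vertex of $U_a$ is related to a vertex of $U_b$. Set $\varphi_e=\min(\xi_a,\xi_b)$ for a foreign edge, and $\varphi_e=0$ otherwise. Part (ii) of the next lemma says that the relaxation essentially pays for a foreign edge from both ends.

**Lemma 5.2.**

*(i) $\sum_u\tilde y_u\ge(1-6\eta)k$.*

*(ii) $\sum_ew_e(\tilde z_e+\varphi_e-z_e)_+\le2\eta k$.*

*(iii) $\sum_{ab\in D}w_{ab}(\rho_a+\rho_b)\le\eta k$.*

*(iv) The free vertices can be arranged in a rooted forest with at most $\zeta k$ vertices on each root path, so that of any two related free vertices one is an ancestor of the other.*

*Proof.* (i) We have $\sum_u\int d(C_u(\tau))\,d\tau\le2L'\le4\Lambda k$. The three rules thus discard measure at most $\eta k$, $4\eta k$ and $\eta k$ respectively.

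(ii) Let $s_e$ be the total measure of the pairs $(u,\tau)$ for which $e$ joins the core to the rest of $C_u(\tau)$. Then $\sum_ew_es_e\le\eta k$. For any $u\neq0$, the difference $\tilde x^u_a-\tilde x^u_b$ exceeds $(x^u_a-x^u_b)_+$ by at most the contribution of $u$ to $s_e$. Also, $(x^u_a-x^u_b)_+$ is at most the probability that $u$ owns $a$ but not $b$.

This gives $\tilde z_e\le z_e+s_e$ for every edge. For a foreign edge, inclusion–exclusion gives
$$\tilde z_e+\varphi_e=\xi_a+\xi_b\le z_e+s_e+\Pr[\text{the owners of }a,b\text{ lie in }U_a,U_b\text{ respectively}].$$
The weighted sum of the last term over the foreign edges is at most
$$\sum_{u,u'\text{ unrelated}}w(Z_u,Z_{u'})\sum_{i,j\le k}\Pr[t_i=u,\ t_j=u']\le\gamma k^2\le\eta k.$$

(iii) The sum is at most $\sum_{u\notin I}y_u\nu(u)\le\eta k$.

(iv) Consider the graph of related free vertices. Along a path with at most $2^k$ vertices, the union of the sets $Z_u$ is compact. The earliest vertex of the path therefore lies in $W(u)$ for every $u$ on the path.

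Suppose that some path has $2^k$ vertices. Repeatedly delete its earliest vertex and keep the longer side. This yields $k+1$ free vertices that all lie in $W$ of the last one. That vertex would be deep, which is impossible. So all paths are shorter.

Now take the earliest vertex of each component as a root, delete it, and recurse. Related vertices are comparable in the resulting forest. The vertex $u$ and all its ancestors are active vertices of $W(u)\setminus I$, so there are at most $\zeta k$ of them. ∎

## 6. The cost inside the atoms

We first define a price at which missing clusters can be added. Put $s=\eta k$. A partition is *$q$-sparse* if the weight between any $j\ge2$ of its blocks is less than $q(j-1)$. Let $R_q$ be the common refinement of all $q$-sparse partitions of $H$ with at most $s+1$ blocks. Set
$$p=\sup\{q\in[0,\Lambda]:|R_q|\le k\}.$$
Since sparsity is defined by strict inequalities, $|R_p|\le k$.

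**Lemma 6.1.**

*(i) Every partition $Q$ of $H$ satisfies $\mathrm{OPT}_H\le w(Q)+p(k+1-|Q|)_++ps$.*

*(ii) Let $X_1,X_2,\dots$ be disjoint vertex sets, with $X_i$ divided into $m_i\le s$ non-empty parts. Let $c_i$ be the weight of the edges that leave some part of $X_i$. Then $\sum_ic_i\ge p(\sum_im_i-k)$.*

*Proof.* (i) If $p=\Lambda$, divide one block at a time. Otherwise take $q\in(p,\Lambda]$. While $|Q|\le k$, some $q$-sparse partition with at most $s+1$ blocks divides a block of $Q$. Refining by it costs at most $q$ per new block, and at most $qs$ in total. We thus reach at least $k+1$ blocks at extra cost at most $q(k+1-|Q|)_++qs$. Merge any surplus blocks and let $q$ tend to $p$.

(ii) Complete the parts of $X_i$ to a partition by adding the complement of $X_i$, if it is non-empty. Merge groups of blocks that violate $p$-sparsity until none remains. Each lost block saves at least $p$. If $n_i$ final blocks lie inside $X_i$, then $c_i\ge p(m_i-n_i)$. These final blocks are unions of blocks of $R_p$, so $\sum_in_i\le k$. ∎

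For an atom $A$, put $\kappa_A=\sum_u\max_{v\in A}\tilde x_v^u$, where the sum includes $u=0$. This is a fractional count of the clusters that meet $A$. Inside the atoms, the relaxation pays nearly the full price for them.

**Lemma 6.2.** *We have $\sum_A(\kappa_A-1)=O(\Lambda k)$, and*
$$\sum_{e\notin D}w_e(\tilde z_e+\varphi_e)\ge p\sum_A(\kappa_A-1)-O(\Lambda^2\eta k).$$

*Proof.* Let $m$ be the number of atoms, and $M_\theta$ the total number of their $\theta$-blocks for the vectors $\tilde x$. The atoms are $\frac14$-connected, so
$$M_\theta-m\le8\,w\{e\notin D:\tilde z_e\ge\theta\}.\tag{5}$$
With Lemmas 2.3 and 5.2(ii), this proves the first assertion. The main step is to show that for every $\theta>0$,
$$w\{e\notin D:\tilde z_e\ge\theta\}+w\{e\notin D:\varphi_e\ge\theta\}\ \ge\ \bigl(p-O(\Lambda\eta)\bigr)M_\theta-3\alpha k-2w(D).\tag{6}$$

*Regions.* Write $M=M_\theta$ and mark one vertex in each $\theta$-block. We divide the vertices into regions, and we discard some vertices along the way. Cutting a region along a core separates edges of weight at most $\alpha$, which we call *chopped*.

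Start with the atoms, cut along every $Z_u$ with $u\in T$. This chops weight at most $\alpha k$. For $u\in T$, membership $v\in Z_u$ implies $x_v^u\ge\eta$. Hence at most $1/\eta$ coordinates of $T$ are nonzero on any one region. While some region $X$ has $\mu>s$ marks, apply one of two operations.

*Operation 1.* If some core leaves at least $b$ marks of $X$ on each side, cut $X$ along it.

*Operation 2.* Suppose that there is no such core. For each $v$, the free vertices $u$ with $v\in Z_u$ lie on one root path of the forest. Attach $v$ to the one farthest from the root, if there is any. Let $P$ be the set of forest vertices whose subtree receives more than $\mu/2$ marks of $X$. This is a root path, possibly empty.

At most $\zeta k+1/\eta\le2\zeta k$ coordinates of $P\cup T$ are nonzero on $X$. For each of them, take a median of its values on the marks of $X$. Discard the vertices of $X$ where it exceeds the median, and those where it is below the median. Each of these two sets is cut off by a core and has at most $\mu/2$ marks. As Operation 1 does not apply, it has fewer than $b$ marks.

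The remaining vertices agree on all the coordinates in $P\cup T$. Call $\sum_{u\text{ free},\,u\notin P}\tilde x_v^u$ the *private mass* of $v$. The distance between two remaining vertices is at most the larger of their private masses. Those of private mass less than $\theta$, if there are any, therefore lie in a single $\theta$-block. Discard from $X$ all the vertices of this block.

Group the other vertices into new regions, according to the component of the forest minus $P$ to which they are attached. Each new region has at most $\mu/2$ marks. An edge $ab$ between two new regions is foreign, because $U_a$ and $U_b$ lie in different components. Moreover, $\xi_a$ and $\xi_b$ are the private masses of its ends, so $\tilde z_{ab}\ge\varphi_{ab}\ge\theta$.

*Losses.* Charge each Operation 2 equally to the marks of its region. The regions charged to a given mark have more than $s$ marks and at least halve each time. There are thus at most $2M/s$ such operations.

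The number of regions with at least $b$ marks rises by one in Operation 1 and drops by at most one in Operation 2. So Operation 1 occurs at most $M/b+2M/s$ times. The number of discarded marks is at most
$$(4b\zeta k+1)\,2M/s=O(\eta M),$$
and the chopped weight is at most
$$\alpha k+\alpha\bigl(M/b+2M/s+8\zeta kM/s\bigr)=\alpha k+O(\eta M).$$

*Proof of (6).* In each final region, take as parts its intersections with the $\theta$-blocks whose marks it contains. Lemma 6.1(ii) gives
$$\sum_ic_i\ge p\bigl((1-O(\eta))M-k\bigr).$$
Every edge is counted at most twice in this sum. Consider a counted edge that is neither chopped nor in $D$. There are three cases.

- Its ends lie in the same final region. They then lie in different $\theta$-blocks, so $\tilde z_e\ge\theta$. The edge is counted once.
- Its ends were separated when a $\theta$-block was discarded. Again $\tilde z_e\ge\theta$, and the edge is counted once.
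- Its ends went to different new regions in Operation 2. Then $\tilde z_e\ge\theta$ and $\varphi_e\ge\theta$.

So $\sum_ic_i$ is at most the left-hand side of (6), plus $2w(D)$, plus twice the chopped weight. This proves (6).

*Integration.* Integrate (6) over $(0,2\delta)$. We have $\delta\alpha\le\eta$, $\delta w(D)\le2\eta k$ and $m\le2w(D)+1$. By (5), also $\int_0^{2\delta}M_\theta\,d\theta=O(\Lambda k)$. Hence
$$\sum_{e\notin D}w_e(\tilde z_e+\varphi_e)\ge p\int_0^{2\delta}M_\theta\,d\theta-O(\Lambda^2\eta k).$$
By (5), Lemma 5.1(ii) and Lemma 5.2(ii),
$$\int_{2\delta}^1(M_\theta-m)\,d\theta\le8\sum_{e\notin D}w_e(\tilde z_e-2\delta)_+\le24\eta k.$$
Finally, Lemma 2.3 gives $\int_0^1(M_\theta-m)\,d\theta\ge\sum_A(\kappa_A-1)$. ∎

## 7. Balanced rounding between the atoms

A rounding that is right only on average may produce far too many clusters in some outcomes and too few in others. The next lemma controls the shortfall without losing a constant factor in the cost.

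**Lemma 7.1.** *Let $C\ge1$ and $\eta>0$, and let $k$ be large in terms of $C$ and $\eta$. Consider a graph with $m$ nodes and total edge weight at most $Ck$. Let $|T|\le k$. For $u\in T\cup\{0\}$, let $g^u$ map the nodes to $[0,1]$. Assume that $\sum_ug^u(A)\ge1$ for every node $A$, and that $\sum_{u,A}g^u(A)\le Ck$. Then there is a random partition $Q$ of the nodes such that*
$$\mathbb E\,w(Q)\le\sum_{AA'}w_{AA'}\Bigl(1-\sum_u\min\bigl(g^u(A),g^u(A')\bigr)\Bigr)_++\eta k,\tag{7}$$
$$\mathbb E(k+1-|Q|)_+\le k-m+\sum_u\Bigl(\sum_Ag^u(A)-\max g^u\Bigr)+\eta k.\tag{8}$$

*Proof.* Choose $N$ large in terms of $C$ and $\eta$, and then $\Delta$ large in terms of $C$, $\eta$ and $N$. We build $N$ partitions, called layers, and let $Q$ be a uniformly chosen one. Note that $m\le Ck$.

*Step 1: sampling.* For each $u$, draw $N$ independent sets $\{A:g^u(A)\ge\tau\}$ with $\tau$ uniform in $(0,1]$, and omit the empty ones. All the sets of $u$ contain a fixed node where $g^u$ is largest, which we call their *anchor*.

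Let $n(A)$ be the number of sets containing $A$, and $n(e)$ the number containing both ends of $e$. Any sum $X$ of independent Bernoulli variables satisfies
$$\mathbb E(N-X)_+\le(N-\mathbb EX)_++\sqrt N.\tag{9}$$
Indeed, we may lower the probabilities until $\mathbb EX\le N$, and then $\operatorname{Var}X\le N$.

A set is *large* if it comes from $u=0$ or has more than $\Delta$ nodes, and *small* otherwise. A node is a *hub* if it lies in more than $\Delta$ sets. In expectation there are at most $N+NCk/\Delta$ large sets and at most $NCk/\Delta$ hubs.

Let $a(A)=N$ for a hub. For any other node, let
$$a(A)=\min\Bigl(N,\ \#\{\text{large sets containing }A\}+(N-n(A))_+\Bigr).$$
Put $G_j=\{A:a(A)\ge j\}$ for $1\le j\le N$. Every node $A$ lies in at least $N-a(A)$ small sets. By (9) and the two bounds above,
$$\frac1N\,\mathbb E\Bigl[\sum_j|G_j|+\sum_{S\text{ small}}(|S|-1)\Bigr]\le\sum_u\Bigl(\sum_Ag^u(A)-\max g^u\Bigr)+\frac{\eta k}2.\tag{10}$$
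We fix the sampled sets for the following steps.

*Step 2: insertion.* Initially, all the pairs in $G_j$ are *joined* in layer $j$. Two small sets are neighbors if they share a node that is not a hub. Color the small sets properly with $\Delta^2$ colors, and process them in a fixed order, color by color.

Each small set $S$ visits all the layers, in an order of its own that is chosen in Step 4. It starts as a single piece. At each layer, every current piece is handled as follows. First compute its components under the pairs already joined in that layer, using only nodes of the piece. Then join all its pairs in that layer. Charge the layer the number of components minus one, and pass the components on as the new pieces.

Let $Q_j$ be the partition into connected components of layer $j$ at the end. Then
$$|Q_j|\ge c_j:=m-|G_j|-(\text{total charge of layer }j).$$
The set $S$ causes a total charge of at most $|S|-1$.

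If $S$ contains both ends of $e$, they stay in one piece until they reach a layer in which they are not yet joined. They are then joined there. Hence the ends of $e$ are finally joined in at least $\min(N,n(e))$ layers. With (9), this proves (7) for any choice of orders.

*Step 3: priority.* Suppose that the layers of a set $J$ come before all the others in every order. We claim that
$$\sum_{j\in J}c_j\le k|J|.\tag{11}$$
Let $f_A$ be the number of $j\in J$ with $A\notin G_j$. Call a layer *vacant* for $A$ if $A$ is joined to no other node in it. Initially, at least $f_A$ layers of $J$ are vacant.

Suppose that a set containing $A$ is processed while some layer of $J$ is vacant. The node $A$ leaves the first such layer as a singleton piece. So at most one layer stops being vacant. There are at least $N-a(A)\ge f_A$ small sets containing $A$, and in the first $f_A$ of them $A$ is a singleton after the layers of $J$.

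In this way we have listed $\sum_Af_A=\sum_{j\in J}(m-|G_j|)$ singleton pieces. The charge of $S$ to the layers of $J$ is its number of pieces after them, minus one. This is at least the number of its listed singletons other than its anchor. For each $u\in T$, the anchor is listed in at most $|J|$ sets of $u$. The total charge to $J$ is therefore at least $\sum_{j\in J}(m-|G_j|)-k|J|$, which is (11).

*Step 4: balancing.* Given $\chi\in[0,1]^N$, let each small set independently order the layers by decreasing $\chi_j+U_j$, where the $U_j$ are independent and uniform in $[0,1/N]$. The function $\bar c_j(\chi)=\mathbb E\,c_j$ is continuous.

By Brouwer's theorem, the map that sends $\chi_j$ to $\chi_j+\bar c_j(\chi)-k$, truncated to $[0,1]$, has a fixed point. At this point, $\bar c_j>k$ implies $\chi_j=1$, and $\bar c_j<k$ implies $\chi_j=0$.

Suppose that some $\bar c_j$ exceeds $k$. If no coordinate of $\chi$ is zero, let $J$ consist of all the layers. Otherwise the sorted coordinates have a gap of at least $1/(N-1)$, and we let $J$ consist of the layers above it. In both cases $J$ comes first in every order, and $\sum_{j\in J}\bar c_j>k|J|$. This contradicts (11). So $\bar c_j\le k$ for all $j$.

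*Step 5: concentration.* Pairs of hubs are joined in every layer from the start. The pieces of a set therefore depend only on its own order and on the pieces of its neighbors of earlier colors. Changing one order affects only the sets within distance $\Delta^2$ in the neighbor graph. It thus changes $c_j$ by at most a function of $\Delta$.

There are at most $Nk$ small sets, so the Efron–Stein inequality gives $\operatorname{Var}c_j=O_{N,\Delta}(k)$. Since $\bar c_j\le k$,
$$\mathbb E(k+1-|Q_j|)_+\le k+1-\bar c_j+O_{N,\Delta}(\sqrt k).$$
Average over $j$ and over the sampling, and apply (10). For large $k$ this gives (8). ∎

We can now complete the proof of the upper bound.

*Proof of Proposition 3.2 for $k>k_0$.* Take the atoms as nodes. Put
$$g^u(A)=\max_{v\in A}\tilde x_v^u\quad(u\in T),\qquad g^0(A)=\max\Bigl(\max_{v\in A}\tilde x^0_v,\ 1-\sum_{u\in T}g^u(A)\Bigr).$$
We have $g^0(A)-\max_A\tilde x^0\le\min_{v\in A}\rho_v$. If $m\ge2$, every atom is incident with weight at least 1 of $D$. By Lemma 5.2(iii), these differences then sum to at most $\eta k$. If $m=1$, their sum is at most $1\le\eta k$.

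By Lemmas 5.1(i) and 6.2, Lemma 7.1 applies with $C=O_\varepsilon(1)$. For an edge $ab\in D$ between two atoms, the bracket in (7) is at most $\tilde z_{ab}+\rho_a$. Hence
$$\mathbb E\,w(Q)\le\sum_{e\in D}w_e\tilde z_e+2\eta k.$$
For $u\in T$ we have $\max g^u=\tilde y_u$. For free $u$ we have $\sum_A\max_A\tilde x^u-\tilde y_u\ge0$. So (8) and Lemma 5.2(i) give
$$\mathbb E(k+1-|Q|)_+\le k+\sum_A(\kappa_A-1)-\sum_u\tilde y_u+2\eta k\le\sum_A(\kappa_A-1)+8\eta k.$$
Now apply Lemma 6.1(i), then Lemma 6.2, and finally Lemmas 5.2(ii) and 5.1:
$$\begin{aligned}\mathrm{OPT}_H&\le\sum_{e\in D}w_e\tilde z_e+p\sum_A(\kappa_A-1)+O(\Lambda\eta k)\\&\le\sum_ew_e(\tilde z_e+\varphi_e)+O(\Lambda^2\eta k)\ \le\ L+O(\Lambda^2\eta k).\end{aligned}$$
The error is at most $\varepsilon k$ by the choice of $\eta$. The threshold $k_0$ and the number of tests used jointly depend only on $\varepsilon$. This proves the proposition, and with it Theorem 1.1. ∎

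## 8. A lower bound on the exponent

Let $\mathcal M_n$ be the matching polytope of the complete graph on $n$ vertices. By Edmonds' theorem [21], it consists of the vectors $q\ge0$ with $\deg_q(v)\le1$ for every $v$ and $q(E(U))\le(|U|-1)/2$ for every odd set $U$. We use the following result.

**Theorem 8.1** (Sinha [10]). *There is an absolute constant $a>0$ such that, for $2/n\le\varepsilon'\le1$, every extended formulation of a polytope between $\mathcal M_n$ and $(1+\varepsilon')\mathcal M_n$ has at least $\binom n{\lfloor a/\varepsilon'\rfloor}$ inequalities.*

*Proof of Theorem 1.2.* Let $q\ge0$ satisfy the degree inequalities. Add a vertex $0$, and define weights $w(q)$ by $w_{uv}=q_{uv}$ and $w_{0v}=2-\deg_q(v)$.

Moving a vertex from another cluster to the cluster of $0$ saves weight at least 1 and adds weight at most 1. So some minimum $(j+1)$-cut has $j$ singleton clusters besides the cluster of $0$, and its value is
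$$2j-\max_{|U|=j}q(E(U)).$$

For each odd $j$ with $3\le j\le1+1/\varepsilon$, take a relaxation for $K=j+1$ on these $n+1$ vertices, with gap at most $1+\varepsilon$ and size $N_j$. Let $\mathcal R$ be the set of vectors $q\ge0$ that satisfy the degree inequalities and all the conditions
$$\mathrm{LP}_j(w(q))\ge\frac{2j-(j-1)/2}{1+\varepsilon}.$$
By linear programming duality, each condition has an extended formulation with $N_j+1$ inequalities. By the bound on the gap, $\mathcal M_n\subseteq\mathcal R$.

Conversely, let $q\in\mathcal R$ and let $U$ have odd size $j\ge3$. If $j\le1+1/\varepsilon$, then
$$q(E(U))\le\frac{j-1}2+2\varepsilon j\le(1+6\varepsilon)\frac{j-1}2.$$
For larger $j$, the same bound follows from $q(E(U))\le j/2$. Thus $\mathcal R\subseteq(1+6\varepsilon)\mathcal M_n$, and Theorem 8.1 gives
$$n^2+\sum_j(N_j+1)\ge\binom n{\lfloor a/(6\varepsilon)\rfloor}.$$
For small $\varepsilon$ and large $n$, some $N_j$ is therefore at least $(n+1)^{c_0/\varepsilon}$. ∎

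## Conclusion

Hashed representative variables give a nearly exact linear relaxation of minimum $K$-cut in which the exponent of $n$ depends only on the accuracy. That dependence cannot be removed, although it can be removed for algorithms.

The result concerns nonnegative cut weights only, and the constants are far too large for computation. It remains open whether the exponent can be brought down to $O(1/\varepsilon)$, and whether $f$ can be made singly exponential in $K$.
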